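\documentclass[runningheads,envcountsame,envcountsect]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,enumerate}

\newcommand{\EXP}{\textnormal{\textsc{Exptime}}}
\newcommand{\TwoEXP}{\textnormal{\textsc{2Exptime}}}
\newcommand{\DTIME}{\textnormal{\textsc{Dtime}}}
\newcommand{\mD}{\textnormal{mDatalog}}
\newcommand{\Child}{\mathbf{child}}
\newcommand{\Desc}{\mathbf{desc}}
\newcommand{\Fc}{\mathbf{fc}}
\newcommand{\Ns}{\mathbf{ns}}
\newcommand{\Ls}{\mathbf{ls}}
\newcommand{\Sib}{\mathbf{sib}}
\newcommand{\Root}{\mathbf{root}}
\newcommand{\Leaf}{\mathbf{leaf}}
\newcommand{\Label}{\mathbf{label}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\ATM}{\mathtt{A}}
\newcommand{\tmin}{\tau_u^{\Desc}}
\newcommand{\tmax}{\tau_{\mathit{GK}}^{\Child,\Desc}}
\newcommand{\ek}{\lfloor k/2\rfloor+1}
\newcommand{\I}[1]{\mathit{#1}}
\newcommand{\adr}[1]{\langle #1\rangle}
\newcommand{\lp}{\mathsf{p}}
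\newcommand{\ltt}{\mathsf{t}}
\newcommand{\start}{\mathsf{i}}
\newcommand{\para}[1]{\par\smallskip\textbf{#1.}\ }

\begin{document}

\title{Monadic Datalog Emptiness and Containment on Trees: The Price of Descendant Atoms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Monadic Datalog on Trees: The Price of Descendant Atoms}
\institute{}
\maketitle

\begin{abstract}
Frochaux and Schweikardt (AMW'16) proved that containment of monadic datalog queries on finite unranked labeled trees is $\TwoEXP$-complete when the \emph{child}- and \emph{descendant}-axes are both available. They left open whether these axes make the emptiness problem just as hard. We show that they do, already on unordered trees with two labels, and we give nearly matching bounds on the deterministic time needed for both problems. For queries with $n$ atoms, time $2^{2^{O(n)}}$ suffices and time $2^{2^{o(n)}}$ does not. If $k$ is fixed and every rule has at most $k$ descendant atoms, time $2^{O(n^{\ek}\log n)}$ suffices and time $2^{o(n^{\ek})}$ does not. The lower bounds need no complexity-theoretic assumption. The upper bounds also hold on ordered trees with the additional axes \emph{firstchild} and \emph{nextsibling}.
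\end{abstract}

\section{Introduction}

Containment and emptiness are the basic tasks in the static analysis of queries. For monadic datalog on arbitrary finite structures, the query containment problem (QCP) is $\TwoEXP$-complete, by work of Cosmadakis et al.~\cite{CGKV} and Benedikt et al.~\cite{BBGS}.

On finite unranked labeled trees, the complexity depends on the axes. Gottlob and Koch~\cite{GK} proved $\EXP$-hardness on ordered trees. Frochaux, Grohe, and Schweikardt~\cite{FGS} showed that the QCP is in $\EXP$ for the axes \emph{firstchild}, \emph{nextsibling}, and \emph{child}, and in $\TwoEXP$ if \emph{descendant} is added. Frochaux and Schweikardt~\cite{FS} then proved $\TwoEXP$-hardness for \emph{child} and \emph{descendant}, building on Bj\"orklund, Martens, and Schwentick~\cite{BMS}. Their reduction for unordered trees uses the second query to exclude trees with inconsistent branches. The emptiness problem on unranked unordered trees was therefore left between $\EXP$ and $\TwoEXP$. Their reduction also uses an unbounded number of descendant atoms, so it does not tell us how the complexity grows with this number.

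The present paper answers both questions. Let $n$ be the number of atoms in the input. The following holds for emptiness, equivalence, and containment, on unordered and on ordered trees, over each schema of~\cite{FS} that contains \emph{child} and \emph{descendant}.
\begin{enumerate}[(a)]
\item The problems are $\TwoEXP$-complete. They can be solved in time $2^{2^{O(n)}}$, but not in time $2^{2^{o(n)}}$.
\item If every rule has at most $k$ descendant atoms, for a fixed $k\geq0$, they can be solved in time $2^{O(n^{\ek}\log n)}$, but not in time $2^{o(n^{\ek})}$.
\end{enumerate}
Thus, up to the logarithm, every \emph{second} descendant atom multiplies the exponent by $n$. The lower bounds are unconditional. They hold for emptiness over two labels, even if only one rule uses the descendant-axis.

For the lower bounds we simulate alternating Turing machines. In~\cite{FS}, configurations are written into the tree and then checked. Our program derives them as intensional facts, so that additional branches do no harm. This style of simulation is familiar from Horn description logics~\cite{KRH}. The main task is to transport many facts with one small rule. One of our two gadgets for this adapts the common-ancestor test of~\cite{BMS,FS}. The time bounds then follow from the hierarchy theorem, as do those of Adachi et al.~\cite{AIK} for pebble games.

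For the upper bounds we eliminate the descendant-axis, as in~\cite{FGS}, but introduce new predicates only for minimal edge cuts of rule bodies. Such cuts were used by Figueira~\cite{Fig} to classify the containment problem for conjunctive two-way regular path queries. We count the relevant cuts in two ways, and the smaller count gives the exponent $\ek$.

Section~\ref{sec:prelim} introduces the notation. Section~\ref{sec:lower} proves the lower bounds on unordered trees, and Section~\ref{sec:upper} proves the upper bounds on ordered trees. Section~\ref{sec:final} combines them. Three auxiliary lemmas are proved in the appendix.

\section{Trees and Monadic Datalog}\label{sec:prelim}

We use the setting of~\cite{FS}.

\para{Trees}
Trees are finite and unranked, and each node has exactly one label from a finite alphabet $\Sigma$. An unordered tree is represented by the relations $\Label_\alpha$ for $\alpha\in\Sigma$, $\Root$, $\Leaf$, $\Child$, and $\Desc$. Here $\Child(x,y)$ says that $y$ is a child of $x$, and $\Desc(x,y)$ says that $y$ is a proper descendant of $x$. An ordered tree also has the binary relations $\Fc$ (first child) and $\Ns$ (next sibling), and the unary relation $\Ls$ (last sibling). A schema lists the relations that a query may use besides the labels. The smallest and the largest schema of interest here are
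\[
\tmin=\{\Child,\Desc\},\qquad
\tmax=\{\Fc,\Ns,\Root,\Leaf,\Ls,\Child,\Desc\}.
\]
We write $u\preceq v$ if $v$ is $u$ or a descendant of $u$, and $u\sim v$ if $v$ is $u$ or a sibling of $u$. For an integer $o$, the sibling $o$ places to the right of $v$ is denoted $v+o$.

\para{Monadic datalog queries}
An $\mD(\tau)$-query $Q=(\PP,P)$ consists of a datalog program $\PP$ over $\tau$ and the labels, all of whose intensional predicates are unary, and one such predicate $P$. Its result $Q(T)$ is the set of nodes of $T$ at which $P$ is derived. The associated Boolean query is true if $Q(T)$ contains the root. For convenience, we allow intensional predicates without rules, which hold nowhere, and rules with an empty body, which apply everywhere. A \emph{match} of a rule body is an assignment that satisfies all its atoms. By $\Child^d(x,y)$ we abbreviate a path of $d$ $\Child$-atoms from $x$ to $y$ with fresh inner variables.

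\para{Decision problems}
The QCP asks, given $\Sigma$, $Q_1$, and $Q_2$, whether $Q_1(T)\subseteq Q_2(T)$ for all $\Sigma$-labeled trees $T$. For Boolean queries, inclusion is read as implication. \emph{Equivalence} is containment in both directions. \emph{Emptiness} asks whether a query is empty, or false, on all trees. It is a special case of both other problems: take $P(x)\leftarrow\Child(x,x)$ as the second query. Our starting point is the following.

\begin{theorem}[Frochaux et al.~\cite{FGS,FS}]
The QCP is $\TwoEXP$-hard for Boolean $\mD(\tmin)$ on unordered trees, and belongs to $\TwoEXP$ for $\mD(\tmax)$ on ordered trees.
\end{theorem}

\para{Size and time}
The \emph{size} $n$ of an input is its number of occurrences of atoms. Labels that the queries do not mention are interchangeable, so we assume that there is at most one of them. We also assume that all names are numbered consecutively, so that the input has $O(n\log n)$ bits. Time always means worst-case time on deterministic Turing machines.

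\section{Lower Bounds on Unordered Trees}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Consider the emptiness problem for Boolean $\mD(\tmin)$ on unranked unordered trees with two labels, for programs in which at most one rule contains $\Desc$.
\begin{enumerate}[(a)]
\item The problem is $\TwoEXP$-hard, and for some $\varepsilon>0$ it cannot be solved in time $O(2^{2^{\varepsilon n}})$.
\item For every $k\geq0$ there is an $\varepsilon>0$ such that its restriction to programs with at most $k$ $\Desc$-atoms cannot be solved in time $O(2^{\varepsilon n^{\ek}})$.
\end{enumerate}
\end{theorem}

We reduce from the word problem of \emph{alternating Turing machines} (ATMs). Our ATMs have one tape, which initially holds the input. Their states are existential, universal, accepting, or rejecting. Every configuration has a $0$-successor and a $1$-successor, which may coincide, and a halting configuration is its own successor. The \emph{accepting configurations} form the least set that contains all configurations with an accepting state, all existential configurations with a successor in the set, and all universal configurations with both successors in the set.

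\begin{theorem}[Chandra et al.~\cite{CKS}]\label{thm:cks}
Let $S(i)\geq i$ be space-constructible. Every language in $\DTIME(2^{O(S)})$ is accepted by an ATM that stays within the first $O(S(|w|))$ tape cells on input $w$.
\end{theorem}

The sizes in the following reduction are what determines our bounds.

\begin{proposition}\label{prop:red}
Fix an ATM $\ATM$. Let $w$ be a word, and let $\ell\geq|w|+3$, $m\geq2$, and $j\geq0$ be given in unary, such that $\ATM$ stays within the first $\ell m^j$ cells on input $w$. In polynomial time one can construct a Boolean $\mD(\tmin)$-query over two labels, with at most one rule containing $\Desc$, that is non-empty iff $\ATM$ accepts $w$. The query can be chosen to have either
\begin{enumerate}[(i)]
\item exactly $2j$ $\Desc$-atoms and size $O((j+1)(\ell+jm))$, or
\item size $O(\ell+j)$, provided that $m=2$.
\end{enumerate}
\end{proposition}

\begin{proof}[of Theorem~\ref{thm:lower}]
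For (b), let $j=\lfloor k/2\rfloor$ and $S(i)=i^{j+1}$. By the time hierarchy theorem~\cite{HS}, some language lies in $\DTIME(2^{O(S)})$ but cannot be decided in time $O(2^S)$. Take an ATM for it from Theorem~\ref{thm:cks}. For $w$ non-empty, apply Proposition~\ref{prop:red}(i) with $\ell=m=c|w|$, where $c$ is a large constant. The query has size at most $c'|w|$ for a constant $c'$. An algorithm as in (b) with $\varepsilon=(1/c')^{j+1}$ would thus decide the language in time $O(2^S)$.

The time bound in (a) follows in the same way from Proposition~\ref{prop:red}(ii), with $S(i)=2^i$, $j=|w|$, $\ell=c|w|$, and $\varepsilon=1/c'$. For hardness, take $S(i)=2^{\pi(i)}$ and $j=\pi(|w|)$ for a suitable polynomial $\pi$, and use that $\TwoEXP$ is closed under complement.\qed
\end{proof}

It remains to prove Proposition~\ref{prop:red}.

\para{The forest of all words}
Let $W_\Sigma$ be the infinite forest whose nodes are the non-empty words over $\Sigma$. A word is labeled with its last letter, and its children are its extensions by one letter. Thus $\Desc$ is the proper prefix relation. The next lemma, proved in Appendix~\ref{app:two}, allows us to work in this one structure.

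\begin{lemma}\label{lem:two}
Fix $\Sigma$. From an $\mD(\tmin)$-program $\PP$ over $\Sigma$ with a predicate $\I{Goal}$, one can construct in polynomial time a Boolean $\mD(\tmin)$-query over two labels that is non-empty iff $\PP$ derives $\I{Goal}$ at some node of $W_\Sigma$. The size grows by a constant factor. The number of $\Desc$-atoms and the number of rules containing them do not change.
\end{lemma}

\para{The encoding}
Put $N=\ell m^j$. Since $\ATM$ stays within $N$ cells, we may close its tape to a cycle of length $N$. A configuration is then a map $\kappa\colon\mathbb{Z}_N\to\Delta$, where $\Delta$ consists of the tape symbols and the pairs of a state and a tape symbol. For $c\in\{0,1\}$ there is a fixed function $f_c\colon\Delta^3\to\Delta$ such that cell $i$ of the $c$-successor of $\kappa$ holds $f_c(\kappa(i-1),\kappa(i),\kappa(i+1))$.

We cut the tape into segments of length $\ell$. The segment with \emph{address} $a\in\mathbb{Z}_{m^j}$ consists of the cells $a\ell+i$ for $0\leq i<\ell$. A \emph{message} is a pair $(i,\gamma)$ with $-1\leq i\leq\ell$ and $\gamma\in\Delta$. Sent to address $a$, it will say that cell $a\ell+i$ holds $\gamma$. Number the messages bijectively by $\mu(i,\gamma)\in\{1,\dots,K\}$, and let
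\[
K=(\ell+2)|\Delta|,\qquad \lambda=jm+1,\qquad L=\lambda+K.
\]

The alphabet $\Sigma$ consists of the letters $0,1,\start,\lp,\#,\ltt,\mathsf{e},\mathsf{f}$ and the four \emph{address letters} in $\{0,1\}^2$. Write addresses with $j$ digits in base $m$, least significant first. For addresses $a,a'$, the word $\adr{a,a'}$ consists of $j$ groups of $m$ address letters. The $(b+1)$-th letter of group $d$ has first component $1$ iff digit $d$ of $a$ is $b$, and second component $1$ iff digit $d$ of $a'$ is $b$. For $c\in\{0,1,\start\}$, let $B_c=c\,\lp^{L-1}$. We single out three kinds of nodes of $W_\Sigma$:
\begin{itemize}
\item a \emph{hub} is a word that ends with some $B_c$;
\item a \emph{register} is a word $r\#\adr{a,a'}$, where $r$ is a hub;
\item a \emph{port} is a word $r\#\adr{a,a'}\,\ltt^\mu$, where $r$ is a hub and $1\leq\mu\leq K$.
\end{itemize}
Suppose that a hub $r$ ends with $B_\start B_{c_1}\cdots B_{c_t}$, where $t\geq0$ and $c_1,\dots,c_t\in\{0,1\}$. Then $\kappa_r$ denotes the configuration reached from the initial one by the choices $c_1,\dots,c_t$. For all other hubs, $\kappa_r$ is undefined. The register $r\#\adr{a,a'}$ will store segment $a$ of $\kappa_r$ and send messages to address $a'$.

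\para{Auxiliary predicates}
Given a finite automaton, we can define the set of words with a non-empty suffix accepted by it. We use a predicate for each state and a rule $q'(y)\leftarrow q(x),\Child(x,y),\Label_\alpha(y)$ for each transition $(q,\alpha,q')$. If $q$ is initial, we also add $q'(y)\leftarrow\Label_\alpha(y)$. In this way we define:
\begin{center}
\begin{tabular}{l@{\quad}l}
$\I{Hub}_c$ & hubs that end with $B_c$,\\
$\I{Reg}_c$ & registers whose hub ends with $B_c$,\\
$\I{Zero}$, $\I{Nonzero}$ & registers with $a=0$ and with $a\neq0$, respectively,\\
$\I{Diff}_o$ & registers with $a'=a+o$ in $\mathbb{Z}_{m^j}$, for $o\in\{-1,0,1\}$,\\
$\I{Rcv}$ & ports whose hub is $rB_c$ for a hub $r$ and $c\in\{0,1\}$,\\
$\I{Pos}_h$ & hubs extended by $\#$ and $h$ address letters, for $1\leq h\leq jm$.
\end{tabular}
\end{center}
Each automaton counts the position in a suffix of length $O(L)$ and otherwise stores a bounded amount of information. For $\I{Diff}_o$, note that the two $1$s of a group must lie at the same position, at adjacent positions, or at the two ends of the group, depending on a carry bit. All predicates $\I{Pos}_h$ come from a single automaton. Hence these definitions have total size $O(L)$.

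\para{The program}
In the following rules, $0\leq i<\ell$, $1\leq h\leq K$, $c\in\{0,1\}$, and $\alpha,\beta,\gamma\in\Delta$. Let $\gamma_i$ be the content of cell $i$ in the initial configuration, and let $\Box$ be the blank. We start the computation by
\begin{equation}\label{r:init}
\I{Cell}_{i,\gamma_i}(x)\leftarrow\I{Reg}_\start(x),\I{Zero}(x),\qquad
\I{Cell}_{i,\Box}(x)\leftarrow\I{Reg}_\start(x),\I{Nonzero}(x).
\end{equation}
Messages are created by
\begin{equation}\label{r:send}
\begin{aligned}
\I{Out}_{\mu(i,\gamma)}(x)&\leftarrow\I{Cell}_{i,\gamma}(x),\ \I{Diff}_0(x),\\
\I{Out}_{\mu(-1,\gamma)}(x)&\leftarrow\I{Cell}_{\ell-1,\gamma}(x),\ \I{Diff}_1(x),\\
\I{Out}_{\mu(\ell,\gamma)}(x)&\leftarrow\I{Cell}_{0,\gamma}(x),\ \I{Diff}_{-1}(x).
\end{aligned}
\end{equation}
A message walks down to the port that has its number, jumps to a port of a successor hub, and walks up again:
\begin{equation}\label{r:move}
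\begin{aligned}
\I{Out}_{h-1}(y)&\leftarrow\I{Out}_h(x),\ \Child(x,y),\ \Label_\ltt(y),\\
\I{In}_0(y)&\leftarrow\I{Out}_0(x),\ \I{Link}(x,y),\\
\I{In}_h(x)&\leftarrow\Child(x,y),\ \Label_\ltt(y),\ \I{In}_{h-1}(y).
\end{aligned}
\end{equation}
Here $\I{Link}(x,y)$ stands for a conjunction of atoms, constructed below, with the following property.
\begin{quote}
$(*)$ For every port $x=r\#\adr{a,a'}\ltt^\mu$ and every node $y$, $\I{Link}(x,y)$ can be satisfied iff $y=rB_c\#\adr{a',a''}\ltt^\mu$ for some $c\in\{0,1\}$ and some address $a''$.
\end{quote}
The new cell contents are computed by
\begin{equation}\label{r:step}
\I{Cell}_{i,f_c(\alpha,\beta,\gamma)}(x)\leftarrow\I{Reg}_c(x),\I{In}_{\mu(i-1,\alpha)}(x),\I{In}_{\mu(i,\beta)}(x),\I{In}_{\mu(i+1,\gamma)}(x).
\end{equation}
Finally, for all states $q$ and tape symbols $\theta$, we add
\begin{align*}
\I{Head}_q(x)&\leftarrow\I{Cell}_{i,(q,\theta)}(x),\\
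\I{State}_q(z)&\leftarrow\Child^\lambda(z,x),\ \I{Head}_q(x),\\
\I{Next}_c(z)&\leftarrow\Child^L(z,z'),\ \I{Hub}_c(z'),\ \I{Acc}(z'),\\
\I{Acc}(z)&\leftarrow\I{State}_q(z)&&\text{if $q$ is accepting},\\
\I{Acc}(z)&\leftarrow\I{State}_q(z),\ \I{Next}_c(z)&&\text{if $q$ is existential},\\
\I{Acc}(z)&\leftarrow\I{State}_q(z),\ \I{Next}_0(z),\ \I{Next}_1(z)&&\text{if $q$ is universal},\\
\I{Goal}(z)&\leftarrow\I{Hub}_\start(z),\ \I{Acc}(z).
\end{align*}
Apart from $\I{Link}$, the program has size $O(L)=O(\ell+jm)$ and does not use $\Desc$.

\begin{lemma}\label{lem:sim}
If $(*)$ holds, then $\I{Goal}$ is derived at some node of $W_\Sigma$ iff $\ATM$ accepts $w$.
\end{lemma}

\begin{proof}
The predicates $\I{Cell}_{i,\gamma}$ hold only at registers. We claim that $\I{Cell}_{i,\gamma}$ holds at $r'\#\adr{a,a'}$ iff $\kappa_{r'}$ is defined and $\kappa_{r'}(a\ell+i)=\gamma$. We use induction on the length of the hub $r'$.

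If $r'$ ends with $B_\start$, only the rules \eqref{r:init} apply, and the claim holds. Otherwise $r'=rB_c$ with $c\in\{0,1\}$, and only \eqref{r:step} applies. By \eqref{r:move} and $(*)$, $\I{In}_\mu$ holds at $r'\#\adr{a,a'}$ iff $r$ is a hub and \eqref{r:send} derives $\I{Out}_\mu$ at some register $r\#\adr{a^-,a}$. Let $\mu=\mu(i,\gamma)$. The three rules in \eqref{r:send} use $a^-=a$, $a^-=a-1$, and $a^-=a+1$, respectively, and in each case they read cell $a\ell+i$. By induction, the message therefore arrives iff $\kappa_r$ is defined and $\kappa_r(a\ell+i)=\gamma$. Now $\kappa_{r'}$ is defined iff $\kappa_r$ is, and then it is the $c$-successor of $\kappa_r$. So \eqref{r:step} gives the claim.

It follows that $\I{State}_q$ holds exactly at the hubs $r$ for which $\kappa_r$ is defined and has state $q$. On these hubs, the rules for $\I{Next}_c$ and $\I{Acc}$ are the inductive definition of acceptance. Thus $\I{Acc}(r)$ is derived iff $\kappa_r$ is defined and accepting, and the lemma follows.\qed
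\end{proof}

\para{Linking the hubs}
We give two versions of $\I{Link}(x,y)$. Both contain the atoms
\begin{equation}\label{e:frame}
\I{Rcv}(y),\quad\Child^L(z,x),\quad\Child^{2L}(z,y).
\end{equation}
Let $x=r\#\adr{a,a'}\ltt^\mu$. The first atom says that $y=\tilde rB_c\#\adr{\tilde a,a''}\ltt^{\tilde\mu}$ is a port, where $\tilde r$ is a hub and $c\in\{0,1\}$. The $L$-th ancestor of $x$ is $r$ without its last $K-\mu$ letters. It ends with exactly $\lambda+\mu-1$ letters $\lp$. Likewise, the $2L$-th ancestor of $y$ is $\tilde r$ without its last $K-\tilde\mu$ letters, and it ends with exactly $\lambda+\tilde\mu-1$ letters $\lp$. These two ancestors coincide iff $\tilde\mu=\mu$ and $\tilde r=r$. So we may assume from now on that
\[
x=r\#\adr{a,a'}\ltt^\mu,\qquad y=rB_c\#\adr{\tilde a,a''}\ltt^\mu,\qquad r=z\,\lp^{K-\mu}.
\]
To obtain $(*)$, we have to express that $\tilde a=a'$. The message number has been transferred without using $\Desc$. This accounts for the summand $1$ in the exponent $\ek$.

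\para{Two descendant atoms per digit}
For $1\leq d\leq j$, let $X_d$ hold at the nodes that satisfy $\I{Pos}_h$ for some $h$ in group $d$ and whose label has second component $1$. Define $Y_d$ in the same way with the first component. This takes $O(jm)$ atoms. For every $d$, we add to \eqref{e:frame} the following atoms, with fresh variables $u,u',z'$:
\begin{equation}\label{e:wire}
X_d(u),\ \Desc(u,x),\ Y_d(u'),\ \Desc(u',y),\ \Child^\lambda(z',u),\ \Child^{\lambda+L}(z',u').
\end{equation}
Comparing two positions through a common ancestor is the idea behind the navigation gadgets of~\cite{BMS,FS}. Here the marked nodes lie on the paths to $x$ and $y$, so other branches cannot supply false marks.

We claim that \eqref{e:wire} can be satisfied iff $a'$ and $\tilde a$ agree in digit $d$. If they agree, the marked nodes of group $d$ are $u=r\#v$ and $u'=rB_c\#v'$ with $|v|=|v'|<\lambda$. The $\lambda$-th ancestor of $u$ is a non-empty prefix of $r$, and it is also the $(\lambda+L)$-th ancestor of $u'$.

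Conversely, a match has $|u'|=|u|+L$. Suppose that $|u|\leq|r|$. Then $u$ and $u'$ are both prefixes of $y$, so $u$ is $u'$ without its last $L$ letters. As $Y_d(u')$ holds, $u'$ ends with a word $B_{c'}\#v'$ where $1\leq|v'|<\lambda$. Hence $u$ ends with the $(|v'|+1)$-th letter of $B_{c'}$, which is $\lp$. This contradicts $X_d(u)$. Therefore $u=r\#v$ and $u'=rB_c\#v'$ with $|v|=|v'|$, and the digits agree.

Thus $(*)$ holds with $2j$ $\Desc$-atoms and $O((j+1)L)$ atoms in all. Together with Lemmas~\ref{lem:two} and~\ref{lem:sim}, this proves Proposition~\ref{prop:red}(i).

\para{A bounded number of atoms per digit}
The long paths in \eqref{e:wire} are too expensive for part (ii). For $m=2$ we replace \eqref{e:wire} by a gadget of constant size that expresses a disjunction. With $O(j+1)$ atoms, define the following predicates, where $b\in\{0,1\}$:
\begin{itemize}
\item $\I{Choice}$ holds at the nodes labeled $0$ or $1$;
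\item $\I{Side}$ holds at the nodes $v\,\mathsf{ee}$ and $v\,\mathsf{f}$, and $\I{Side}'$ holds at the nodes $v\,\mathsf{eee}$ and $v\,\mathsf{ffff}$, where $v$ satisfies $\I{Choice}$;
\item $X_{d,b}$ holds at all hubs, and at the nodes in $\I{Pos}_{2d-1+b}$ whose label has second component $1$;
\item $Y_{d,b}$ holds at all nodes in $\I{Choice}$, and at the nodes in $\I{Pos}_{2d-1+b}$ whose label has first component $1$.
\end{itemize}
Add $\Desc(z,\sigma)$, $\I{Choice}(\sigma)$, and $\Desc(\sigma,y)$ to \eqref{e:frame}. These atoms hold exactly for $\sigma=rc$. Then, for each $d$ and $b$, add the following atoms, with fresh variables $s,s',g,g',u,u'$:
\begin{equation}\label{e:or}
\begin{aligned}
&\Desc(\sigma,s),\ \I{Side}(s),\ \Desc(s,s'),\ \I{Side}'(s'),\\
&\Child^3(g,s),\ \Desc(g,u),\ X_{d,b}(u),\ \Desc(u,x),\\
&\Child^4(g',s'),\ \Desc(g',u'),\ Y_{d,1-b}(u'),\ \Desc(u',y).
\end{aligned}
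\end{equation}
We claim that \eqref{e:or} can be satisfied iff digit $d$ of $a'$ is $b$ or digit $d$ of $\tilde a$ is $1-b$.

In the first case, take $s=\sigma\,\mathsf{ee}$, $s'=\sigma\,\mathsf{eee}$, $g=g'=r$, and $u'=\sigma$, and let $u$ be the marked node in the address of $x$. In the second case, take $s=\sigma\,\mathsf{f}$ and $s'=\sigma\,\mathsf{ffff}$. Then $g$ is the parent of $r$, and $g'=\sigma$. Take $u=r$, and let $u'$ be the marked node in the address of $y$.

Conversely, consider a match. If $|s|\geq|\sigma|+2$, then $|g|\geq|r|$, so $u$ is a prefix of $x$ that is longer than $r$. No such prefix is a hub. Hence digit $d$ of $a'$ is $b$. Otherwise $s=\sigma\,\mathsf{f}$. No extension of this word by one or two letters satisfies $\I{Side}'$, so $|s'|\geq|\sigma|+4$ and $|g'|\geq|\sigma|$. Then $u'$ is a prefix of $y$ that is longer than $\sigma$. No such prefix satisfies $\I{Choice}$. Hence digit $d$ of $\tilde a$ is $1-b$.

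Taken together, the two disjunctions for $b=0$ and $b=1$ say that the digits agree. So $(*)$ holds with $O(L+j)=O(\ell+j)$ atoms. By Lemmas~\ref{lem:two} and~\ref{lem:sim}, this proves Proposition~\ref{prop:red}(ii).\qed

\section{Upper Bounds on Ordered Trees}\label{sec:upper}

We now show that the reduction is close to optimal, even for containment and the largest schema.

\begin{theorem}\label{thm:upper}
The QCP for unary or Boolean $\mD(\tmax)$ on ordered trees can be solved
\begin{enumerate}[(a)]
\item in time $2^{2^{O(n)}}$, and
\item for every fixed $k\geq0$, in time $2^{O(n^{\ek}\log n)}$ if every rule has at most $k$ $\Desc$-atoms.
\end{enumerate}
\end{theorem}

Call a rule \emph{local} if it is a conjunction $H(x)\leftarrow A_1(x),\dots,A_t(x)$ with $t\geq0$, or has one of the forms
\[
H(x)\leftarrow R(x,y),A(y)\qquad\text{and}\qquad H(x)\leftarrow R(y,x),A(y),
\]
where $R\in\{\Fc,\Ns,\Child\}$ and $A$ is intensional. Programs of local rules are essentially two-way alternating tree automata, and the next lemma is a form of their standard one-way simulation~\cite{CGKV,Var,FGS} (see~\cite{GO} for words). Since we need the precise exponent, Appendix~\ref{app:local} gives a proof.

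\begin{lemma}\label{lem:local}
For queries with local rules only, with $s\geq2$ intensional predicates and $M$ atoms in total, the QCP can be solved in time $2^{O(s\log s)}\cdot M^{O(1)}$.
\end{lemma}

We can therefore afford many local rules, as long as they use few predicates. We first bring the given rules into a normal form.

\para{Reduced rules}
For $d\geq1$, let $\Sib_d(x,y)$ mean $y=x+d$. Such an atom contributes $d$ to the size of a rule. The \emph{graph} of a rule has the variables as vertices and one undirected edge for each binary atom. A rule is \emph{$k$-reduced} if it satisfies the following conditions.
\begin{enumerate}[(R1)]
\item Its binary atoms are $\Child$-, $\Sib$-, and $\Desc$-atoms. There are at most $k$ $\Desc$-atoms and at most $2k$ $\Sib$-atoms.
\item Its graph is connected, and deleting the $\Desc$-atoms leaves a forest. We call the trees of this forest \emph{pieces}.
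\item Each piece has at most $2k+1$ variables on each level. Here, levels increase by one along $\Child$-atoms and are preserved by $\Sib$-atoms.
\end{enumerate}
The following lemma uses the method of Gottlob and Koch~\cite{GK} for making $\Desc$-free rules acyclic. It is proved in Appendix~\ref{app:reduced}.

\begin{lemma}\label{lem:reduced}
A rule of size $\nu$ with at most $k$ $\Desc$-atoms can be replaced in polynomial time by local rules and $k$-reduced rules of total size $O(\nu)$, without changing the meaning of the original predicates. The implied constant does not depend on $k$.
\end{lemma}

\para{Parts}
Fix a $k$-reduced rule of size $\nu$ with head $H(h)$, variable set $V$, and graph $G$. For $C\subseteq V$, the \emph{boundary} $\partial C$ is the set of binary atoms that join $C$ to $V\setminus C$. The variable of such an atom that lies in $C$ is its \emph{inner variable}. The atom \emph{enters} $C$ if the inner variable is its second argument, and \emph{leaves} $C$ otherwise.

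A non-empty set $C\subseteq V\setminus\{h\}$ is a \emph{part} if
\begin{enumerate}[(P1)]
\item $C$ and $V\setminus C$ are both connected in $G$;
\item in each piece, the inner variables of the $\Child$- and $\Sib$-atoms of $\partial C$ lie on a single level; and
\item $C$ is of one of three kinds:
\begin{itemize}
\item \emph{upper}: $\partial C$ has no $\Sib$-atom, and all its atoms leave $C$;
\item \emph{lower}: $\partial C$ has no $\Sib$-atom, and all its atoms enter $C$;
\item \emph{lateral}: $\partial C$ has a $\Sib$-atom, and its $\Child$- and $\Desc$-atoms enter $C$.
\end{itemize}
\end{enumerate}

\begin{lemma}\label{lem:count}
For fixed $k$, there are $O(\nu^{\ek})$ parts, and $O(\nu^{\lfloor k/2\rfloor})$ of them are lateral.
\end{lemma}

\begin{proof}
A part $C$ is determined by $\partial C$, because it is the component of $G-\partial C$ that does not contain $h$. Let $p$ be the number of pieces. Since $G$ is connected, $p\leq k+1$. We count the possible boundaries in two ways.

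First, $G$ has at most $|V|-p+k$ edges. By (P1), at least $|V|-2$ of them are not in $\partial C$. So $|\partial C|\leq k-p+2$, and there are $O(\nu^{k-p+2})$ parts. For a lateral part, one boundary atom is among the at most $2k$ $\Sib$-atoms. This leaves $O(\nu^{k-p+1})$ possibilities.

Second, choose for each piece the level mentioned in (P2). There are $O(\nu^p)$ choices. For each of them, (R1)--(R3) leave only a constant number of atoms that can belong to $\partial C$. So there are $O(\nu^p)$ parts. For a lateral part, we first choose a $\Sib$-atom of its boundary. This fixes the level of one piece and leaves $O(\nu^{p-1})$ possibilities.

Both claims follow, since $\min\{p,\,k-p+2\}\leq\ek$.\qed
\end{proof}

An assignment $g$ of nodes to the variables of a part $C$ \emph{anchors} $C$ at a node $v$ if the inner variable $y$ of every atom in $\partial C$ satisfies the corresponding entry of this table:
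\begin{center}
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{|l|c|c|c|}
\hline
\ kind of $C$\ \ &\ $\Child$-atom\ \ &\ $\Sib$-atom\ \ & $\Desc$-atom\\
\hline
\ upper & $g(y)=v$ & -- & $g(y)\preceq v$\\
\ lower & $g(y)\sim v$ & -- &\ $v'\preceq g(y)$ for some $v'\sim v$\ \ \\
\ lateral & $g(y)=v$ & $g(y)=v$ & $v\preceq g(y)$\\
\hline
\end{tabular}
\end{center}
We also say that $g$ anchors $V$ at $v$ if $g(h)=v$.

\para{The local rules}
For each part $C$ we introduce a predicate $[C]$. Its intended meaning at $v$ is that some assignment satisfies all body atoms within $C$ and anchors $C$ at $v$. For lower parts, we add the two local rules that copy $[C]$ along $\Ns$ in either direction. We let $[V]$ be the head predicate $H$.

A \emph{placement} $\pi$ of a part $D$ says where $D$ is anchored, relative to a current node $v$:
\begin{itemize}
\item an upper part is placed \emph{above}, that is, at the parent of $v$;
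\item a lower part is placed \emph{below}, at a child of $v$, or \emph{beside}, at $v$ itself;
\item a lateral part is placed at an \emph{offset} $o$ with $0<|o|\leq\nu$, that is, at $v+o$.
\end{itemize}
Let the predicate $[D]^\pi$ hold at $v$ if $[D]$ holds at a node specified by $\pi$. Each of these predicates is defined by one local rule; for offsets we proceed one $\Ns$-step at a time.

Let $C$ be a part or $V$. A \emph{decomposition} of $C$ partitions it into a possibly empty set $Y$ and parts $D_1,\dots,D_t$ with placements $\pi_1,\dots,\pi_t$, where $t\geq0$. We call these sets \emph{classes} and give $Y$ the offset $0$. The decomposition is \emph{admissible} if it meets two requirements. First, every atom $R(x,y)$ with $x,y\in C$ that does not lie within a single $D_i$ satisfies one of the following.
\begin{enumerate}[({A}1)]
\item $R=\Sib_d$, and the classes of $x$ and $y$ have offsets $o$ and $o+d$ for some $o$.
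\item $R\in\{\Child,\Desc\}$, $x\in Y$, and the class of $y$ is placed below.
\item $R\in\{\Child,\Desc\}$, and the class of $x$ is placed above. If $R=\Child$, the class of $y$ is not placed below.
\end{enumerate}
Second, $h\in Y$ if $C=V$, and the inner variable $y$ of every atom in $\partial C$ satisfies one of the following.
\begin{enumerate}[(B1)]
\item $y\in Y$.
\item The atom is a $\Desc$-atom. The class of $y$ is placed above if $C$ is upper, and below otherwise.
\item $C$ is lower, and the class of $y$ is placed beside or at an offset.
\end{enumerate}
For every admissible decomposition we add the local rule
\begin{equation}\label{r:dec}
[C](x)\leftarrow A_1(x),\dots,A_u(x),\ [D_1]^{\pi_1}(x),\dots,[D_t]^{\pi_t}(x),
\end{equation}
where $A_1,\dots,A_u$ are the unary predicates that the original body applies to variables in $Y$.

\begin{lemma}\label{lem:trans}
Replacing a reduced rule by these local rules does not change the meaning of the original predicates.
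\end{lemma}

\begin{proof}
Fix a tree.

\emph{Soundness.} Take the least fixed point of the original program, and give the new predicates their intended meaning. It suffices to show that all new rules hold. This is clear for the copying rules and the placement rules. Suppose that the body of \eqref{r:dec} holds at $v$. Combine the assignments that witness $D_1,\dots,D_t$, and map $Y$ to $v$. All unary atoms and all atoms within a single $D_i$ are then satisfied. For the other atoms within $C$, we consult the table.

In case (A1), $x$ and $y$ are mapped to $v+o$ and $v+o+d$. In case (A2), $x$ is mapped to $v$, and $y$ to a proper descendant of $v$, which is a child of $v$ if $R=\Child$. In case (A3), the class of $y$ is not upper, because no atom enters an upper part. So $y$ is mapped to a proper descendant of the parent of $v$, while $x$ is mapped to that parent or one of its ancestors. If $R=\Child$, they are mapped to the parent and one of its children. Thus the atom holds in each case.

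Similarly, (B1) maps $y$ to $v$, which satisfies every entry of the table. Case (B2) maps $y$ to an ancestor of $v$ if $C$ is upper, and to a descendant of $v$ otherwise. Case (B3) gives the entries for a lower part at $v$. So the assignment anchors $C$ at $v$. For $C=V$, it is a match of the original body with $h$ mapped to $v$, and hence $H(v)$ holds.

\emph{Completeness.} Let $J$ be the least fixed point of the new program, and let $g$ be a match of the original body in $J$. We show:
\begin{quote}
If $C$ is a part or $V$, and $g$ anchors $C$ at $v$, then $[C](v)\in J$.
\end{quote}
For $C=V$, this says that $J$ is closed under the original rule, as required. We use induction on $|C|$ and, for equal $|C|$, on
\[
\delta(C,v)=\sum_y|\operatorname{depth}(g(y))-\operatorname{depth}(v)|,
\]
where $y$ ranges over the inner variables of $\partial C$. If $C$ is lower, the copying rules allow us to replace $v$ by a sibling, which does not change $\delta$. In this case we may therefore assume that $v\preceq g(y)$ for some inner variable $y$.

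\emph{Step 1: Blocks.} Let $Z$ be the set of variables in $C$ that are mapped into the subtree of $v$ or of a sibling of $v$. We partition the variables in $C$ that are not mapped to $v$ into connected \emph{blocks} of four types:
\begin{enumerate}[1.]
\item the components of $C\setminus Z$;
\item the components of the set of variables in $C$ that are mapped strictly below $v$;
\item the components of $Z$ in which no variable is mapped into the subtree of $v$;
\item for each $o\neq0$, the components of the set of remaining variables that are mapped into the subtree of $v+o$.
\end{enumerate}
A path in $Z$ can pass from the subtree of one sibling to that of another only by a $\Sib$-atom. Hence $|o|\leq\nu$ for blocks of type 4.

Consider an atom of $\partial C$ whose inner variable lies in a block. Since $g$ anchors $C$ at $v$, the possibilities are as follows.
\begin{quote}
$(\dagger)$ If $C$ is upper, it is a $\Desc$-atom and the block has type 1. If $C$ is lateral, it is a $\Desc$-atom and the block has type 2. If $C$ is lower, it is a $\Desc$-atom and the block has type 2, 3, or 4, or it is a $\Child$-atom whose inner variable is mapped to a sibling of $v$.
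\end{quote}
Every other boundary atom of a block $D$ joins it to another variable of $C$. For type 1, that variable is in $Z$. For type 2, it is not mapped strictly below $v$. For type 3, it is outside $Z$. For type 4, it is either outside $Z$, or the atom is a $\Sib$-atom whose inner variable is mapped to $v+o$.

Now observe that if an atom joins a proper descendant of a node $u$ to a node that is not a proper descendant of $u$, then it is a $\Child$-atom starting at $u$, or a $\Desc$-atom starting at or above $u$. Apply this with $u=v$ for type 2, and with $u$ the parent of $v$ for the other types. Together with $(\dagger)$, it shows that all atoms of $\partial D$ have the direction, and satisfy the table entries, required of
\begin{itemize}
\item an upper part anchored at the parent of $v$, for type 1;
\item a lower part anchored at a child of $v$, for type 2;
\item a lower part anchored at $v$, for type 3;
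\item a lateral part anchored at $v+o$, for type 4. Here the $\Child$- and $\Desc$-atoms also satisfy the entries for a lower part anchored at $v$.
\end{itemize}

\emph{Step 2: From blocks to parts.} The complement of a block need not be connected, so we enlarge the blocks. In $G$, contract each block to a vertex, and contract the connected set $V\setminus C$ to a vertex $\omega$. If $C=V$, let $\omega=h$ instead. For a block $D$, let $D^+$ consist of $D$ and the variables of all vertices that $D$ separates from $\omega$. Then $D^+\subseteq C\setminus\{h\}$, both $D^+$ and $V\setminus D^+$ are connected, and every atom of $\partial D^+$ belongs to $\partial D$ and has its inner variable in $D$.

By Step 1, $D^+$ satisfies (P3), and the inner variables of the $\Child$- and $\Sib$-atoms of $\partial D^+$ are mapped to nodes of equal depth. As $g$ is a match of the whole body, depth and level differ by a constant on each piece. This gives (P2), so $D^+$ is a part. We place it above, below, or beside if $D$ has type 1, 2, or 3, respectively. For type 4, we place it at offset $o$ if $\partial D^+$ has a $\Sib$-atom, and beside otherwise. In each case, $g$ anchors $D^+$ at a node specified by the placement.

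Any two sets $D^+$ and $E^+$ are disjoint or nested. Indeed, a simple path from $\omega$ to a common vertex contains both $D$ and $E$, say $D$ first. A path from $\omega$ to $E$ avoiding $D$ could be continued to the common vertex, still avoiding $D$, which is impossible. So $D$ separates $E$ from $\omega$, and $E^+\subseteq D^+$.

Let $D_1,\dots,D_t$ be the maximal sets of the form $D^+$, and let $Y$ be the rest of $C$. This is a decomposition of $C$, and $g$ maps $Y$ to $v$.

\emph{Step 3: Admissibility.} Consider an atom $R(x,y)$ within $C$ that does not lie within a single $D_i$. Each of its variables is in $Y$ or in the block from which its class arose. If it is a $\Sib$-atom, both classes have the offsets at which $g$ puts $x$ and $y$, so (A1) holds. Otherwise, $x\in Y$ or the class of $x$ is upper, because $\Child$- and $\Desc$-atoms leave only upper parts. If $x\in Y$, then $y$ lies in a block of type 2, and (A2) holds. If the class of $x$ is upper and $R=\Child$, then $g(x)$ is the parent of $v$, so $y$ is not in a block of type 2. Thus (A3) holds for upper classes.

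If $C=V$, then $h=\omega\in Y$. An inner variable of $\partial C$ that is mapped to $v$ is adjacent to $\omega$, so it belongs to $Y$. Any other inner variable lies in the block from which its class arose, and $(\dagger)$ gives (B2) or (B3).

\emph{Step 4: Induction.} The induction hypothesis applies to every $D_i\neq C$. Suppose that $C=D^+$ for a block $D$. Then $C\neq V$, and all inner variables of $\partial C$ lie in $D$. None of them is mapped to $v$, so $C$ is not lateral. If $C$ is upper, they are all mapped to proper ancestors of $v$, and the new anchor is the parent of $v$. If $C$ is lower, our choice of $v$ implies that $D$ has type 2. Then they are all mapped strictly below $v$, and the new anchor is a child of $v$. In both cases $\delta$ decreases, so the induction hypothesis applies again.

Hence $[D_i]^{\pi_i}(v)\in J$ for all $i$, and rule \eqref{r:dec} yields $[C](v)\in J$.\qed
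\end{proof}

\begin{proof}[of Theorem~\ref{thm:upper}]
Apply Lemma~\ref{lem:reduced} to all rules of both queries, and then Lemma~\ref{lem:trans} to all resulting reduced rules. A reduced rule of size $\nu$ has $2^{O(\nu\log\nu)}$ decompositions of subsets of its variables, and admissibility can be tested in polynomial time. So we obtain local programs of size $M=2^{O(n\log n)}$ in time $2^{O(n\log n)}$.

We have used at most three predicates for each upper or lower part, and $2\nu+1$ for each lateral part. A rule has at most $2^{|V|}$ parts, so the total number of predicates is $s=2^{O(n)}$. For fixed $k$, Lemma~\ref{lem:count} gives $O(\nu^{\ek})$ predicates per rule, and hence $s=O(n^{\ek})$. Both bounds now follow from Lemma~\ref{lem:local}.\qed
\end{proof}

\section{Final Remarks}\label{sec:final}

A query that does not mention $\Fc$, $\Ns$, or $\Ls$ is insensitive to the order of siblings. So Theorem~\ref{thm:lower} also applies to ordered trees, and Theorem~\ref{thm:upper} also applies to unordered trees. We obtain the following summary.

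\begin{corollary}
Let $\tmin\subseteq\tau\subseteq\tmax$. Consider emptiness, equivalence, or containment for Boolean $\mD(\tau)$ on finite unranked labeled trees, where the trees may be unordered if $\tau$ contains none of $\Fc,\Ns,\Ls$.
\begin{enumerate}[(a)]
\item The problem is $\TwoEXP$-complete. It can be solved in time $2^{2^{O(n)}}$, but not in time $2^{2^{o(n)}}$.
\item For every fixed $k\geq0$, its restriction to at most $k$ $\Desc$-atoms per rule can be solved in time $2^{O(n^{\ek}\log n)}$, but not in time $2^{o(n^{\ek})}$.
\end{enumerate}
\end{corollary}

In particular, allowing $k+2$ descendant atoms per rule makes each problem strictly harder than allowing $k$. Table~\ref{tbl} lists the bounds. We do not know whether the factor $\log n$ in (b) can be removed.

\begin{table}
\caption{Deterministic time for emptiness, equivalence, and containment on unranked trees, for inputs with $n$ atoms and $\tmin\subseteq\tau\subseteq\tmax$.}\label{tbl}
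\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|c|c|}
\hline
\ $\Desc$-atoms per rule\ \ & sufficient & not sufficient\\
\hline\hline
\ at most $0$, or at most $1$ & $2^{O(n\log n)}$ & $2^{o(n)}$\\
\ at most $2$, or at most $3$ & $2^{O(n^2\log n)}$ & $2^{o(n^2)}$\\
\ at most $k$, for fixed $k$ &\ $2^{O(n^{\ek}\log n)}$\ \ &\ $2^{o(n^{\ek})}$\ \ \\
\ unbounded & $2^{2^{O(n)}}$ & $2^{2^{o(n)}}$\\
\hline
\end{tabular}
\end{table}

\appendix
\section*{APPENDIX}

\section{Finite Trees with Two Labels}\label{app:two}

\begin{proof}[of Lemma~\ref{lem:two}]
Number the letters of $\Sigma$ from $1$ to $c$, and encode letter $\alpha$ by the binary word $110\,0^{\alpha-1}\,1\,0^{c-\alpha}\,0$ of length $b=c+4$. Each code word ends with $0$ and contains $11$ exactly at its start. So no non-empty proper suffix of a code word is a prefix of a code word.

With a constant number of atoms, define $\I{Code}_\alpha(x)$ to hold if the path of $b$ nodes ending at $x$ spells the code of $\alpha$. Let $\I{Node}$ be the union of these predicates. In every rule of $\PP$, add $\I{Node}(x)$ for each variable $x$, and then replace $\Label_\alpha$ by $\I{Code}_\alpha$ and $\Child$ by $\Child^b$. The query predicate $\I{Ans}$ has the rules
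\[
\I{Ans}(x)\leftarrow\I{Goal}(x),\qquad \I{Ans}(x)\leftarrow\Child(x,y),\ \I{Ans}(y).
\]
The claims about size and $\Desc$-atoms are immediate.

Suppose that $\I{Goal}$ is derived in $W_\Sigma$. A derivation uses finitely many words, and their non-empty prefixes form a finite forest. Replace each node of this forest by a path that spells the code of its label, and add a root above everything. Mapping each node to the end of its path turns the derivation into one of the new program. So $\I{Ans}$ holds at the root.

Conversely, suppose that the new query is true on a tree $T$. Let $F$ be the $\Sigma$-labeled forest of the nodes that satisfy $\I{Node}$, with the ancestor order inherited from $T$. If $x,y\in F$ and $\Child^b(x,y)$ holds in $T$, then $y$ is a child of $x$ in $F$. Otherwise the code word ending at an intermediate node would have a non-empty proper suffix that is a prefix of the code word ending at $y$. Hence the derivation of $\I{Goal}$ in $T$ yields a derivation by $\PP$ in $F$. Now map each node of $F$ to the sequence of labels on the path leading to it. This map into $W_\Sigma$ preserves labels, $\Child$, and $\Desc$, and thus it preserves derivations.\qed
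\end{proof}

\section{Containment for Local Rules}\label{app:local}

\begin{proof}[of Lemma~\ref{lem:local}]
Let the queries be $(\PP_1,P_1)$ and $(\PP_2,P_2)$. We first eliminate $\Child$. For each intensional predicate $A$, add the rules
\begin{align*}
A'(x)&\leftarrow A(x), & A'(x)&\leftarrow\Ns(x,y),A'(y),\\
A''(x)&\leftarrow\Fc(y,x),A(y), & A''(x)&\leftarrow\Ns(y,x),A''(y).
\end{align*}
Replace each body $\Child(x,y),A(y)$ by $\Fc(x,y),A'(y)$, and each body $\Child(y,x),A(y)$ by $A''(x)$. This triples the number of predicates.

View an ordered tree as a binary tree in which the \emph{successors} of a node are its first child and its next sibling. An \emph{annotation} gives each node $v$ a set $S_v$ of intensional predicates of $\PP_2$, and a linear order $<_v$ on some set of intensional $\PP_1$-facts at $v$ and at its predecessor. It is \emph{valid} if the following holds.
\begin{enumerate}[(1)]
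\item The sets $S_v$ form a model of $\PP_2$.
\item For each successor $v'$ of $v$, the orders $<_v$ and $<_{v'}$ contain the same facts at $v$, in the same order.
\item Every fact at $v$ in $<_v$ is the head of an instance of a rule of $\PP_1$ whose extensional atoms are true, and whose intensional body facts precede it in $<_v$ or in $<_{v'}$ for a successor $v'$ of $v$.
\end{enumerate}
A node $v$ is a \emph{witness} if $P_1(v)$ occurs in $<_v$ and $P_2\notin S_v$. We claim that $v\in Q_1(T)\setminus Q_2(T)$ iff $v$ is a witness in some valid annotation of $T$.

For one direction, take the sets $S_v$ from the least fixed point of $\PP_2$. Order all facts derived by $\PP_1$ linearly, so that facts of earlier stages come first. Let $<_v$ be the restriction of this order to the facts at $v$ and its predecessor. This annotation is valid.

For the other direction, (1) implies that the sets $S_v$ contain the least fixed point of $\PP_2$. Moreover, the orders $<_v$ have a common linear extension. To construct it, visit the nodes from the root downwards. When $v$ is reached, (2) ensures that $<_v$ agrees with the order built so far on the facts at the predecessor of $v$. So the facts at $v$ can be inserted in accordance with $<_v$. By (3) and induction along the resulting order, all its facts are derivable. This proves the claim.

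Record at each node, along with its annotation, its label, which successors it has, and whether it is the root, a first child, or a later sibling. There are $2^{O(s\log s)}\cdot|\Sigma|$ such records. Their correctness and the conditions (1)--(3) can be checked by looking at each node together with its successors. Hence a nondeterministic bottom-up tree automaton with these records as states recognises the valid annotations. One more bit checks that there is a witness, which in the Boolean case must be the root. The automaton can be constructed and tested for emptiness in time polynomial in $M$ and its number of states.\qed
\end{proof}

\section{Reduced Rules}\label{app:reduced}

\begin{proof}[of Lemma~\ref{lem:reduced}]
Let $h$ be the head variable. Replace each atom $\Fc(x,y)$ by $\Child(x,y),\I{First}(y)$, where local rules define $\I{First}$ to hold at all first children.

If the graph of the rule has a component $B$ without $h$, introduce a predicate $E$ with the rule $E(x)\leftarrow B$, for a variable $x$ of $B$. Add local rules that copy $E$ along $\Child$ in both directions, and replace $B$ by $E(h)$. The total size remains $O(\nu)$, and we treat the resulting rules separately. So we may assume that the graph is connected.

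For each variable $y$ in an $\Ns$-atom, add $\Child(y',y)$ with a fresh variable $y'$. Then, as long as possible, identify two variables if they are
\begin{itemize}
\item parents of the same variable, or of two variables joined by an $\Ns$-atom, or
\item both $\Ns$-successors, or both $\Ns$-predecessors, of the same variable.
\end{itemize}
These steps preserve the meaning of the rule on trees. Remove duplicate atoms. If the binary atoms contain a directed cycle, discard the rule. It has no match, since all three axes move forward in document order. Otherwise, the $\Child$-atoms form a directed forest $F$, and the $\Ns$-atoms form disjoint paths, each among the children of one variable. We call the maximal such paths \emph{chains}, including those with a single member.

Call a variable a \emph{terminal} if it is $h$ or occurs in a $\Desc$-atom. There are at most $2k+1$ terminals. A variable is \emph{essential} if its subtree in $F$ contains a terminal. By connectedness, all roots of $F$ are essential.

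The reduced rule keeps the essential variables, their unary atoms, and all $\Desc$-atoms. For each chain with essential members, it keeps the $\Child$-atom leading to the leftmost of them, if there is such an atom. It joins consecutive essential members by $\Sib_d$, where $d$ is their distance in the chain. This gives (R2). The essential variables form a subforest of $F$ with at most $2k+1$ leaves, which gives (R3). A variable with $t\geq1$ essential children accounts for at most $t-1$ $\Sib$-atoms. The sum of these numbers is less than the number of leaves, which gives (R1).

It remains to express the deleted atoms. For an essential variable $x$, let $U_x$ consist of
\begin{itemize}
\item $x$ itself;
\item the subtrees in $F$ of those children of $x$ whose chain has no essential member;
\item if $x$ is the leftmost essential member of its chain, the whole chain and the subtrees of its non-essential members.
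\end{itemize}
Define a new predicate $\I{Rest}_x$ by a rule with head variable $x$. Its body has the $\Child$- and $\Ns$-atoms within $U_x$, and the unary atoms of the non-essential variables in $U_x$. Add $\I{Rest}_x(x)$ to the reduced rule.

Each non-essential variable lies in exactly one set $U_x$. The position of an essential variable in $U_x$ is determined by that of $x$, and it agrees with the position required by the $\Sib$-atoms. Each omitted $\Child$-atom follows from a retained one and the $\Ns$-atoms of its chain. Hence the new rules together are equivalent to the old rule. Each variable lies in at most two sets $U_x$, so their total size is $O(\nu)$.

Finally, in the rule for $\I{Rest}_x$, delete all but one of the $\Child$-atoms leading to each chain. Its graph is then a tree, which we root at $x$. We split the rule into local rules of linear total size, using one conjunction for each variable and one rule for each edge.\qed
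\end{proof}

\end{document}
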